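# Local Procrustes on Closed Surfaces: Optimal Conformal Embeddings and the Gonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest value of the conformal Procrustes measure of Goldberg and Ritov over all planar embeddings of a sample from a closed surface. For $n$ points and $k$ neighbors on an orientable surface of genus $g$, this value is asymptotically at least $(\gamma+\frac{g-1}{3})\frac kn\log\frac nk$, where $\gamma$ is the least degree of a nonconstant meromorphic function on the surface. The bound is always correct within a factor of two. It is exact if and only if some function of degree $\gamma$ has only simple ramification, as happens for generic surfaces and for all surfaces of genus at most three. In that case, optimal embeddings converge along subsequences to meromorphic functions of degree $\gamma$.

**Keywords:** Manifold learning · Procrustes analysis · Conformal embedding · Gonality · Vortices

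## 1 Introduction

Many dimension-reduction methods try to preserve the shape of each small neighborhood of the data while allowing its size to change. Examples are the algorithms of de Silva and Tenenbaum (2003) and of Sha and Saul (2005). To compare the outputs of such methods, Goldberg and Ritov (2009) introduced the conformal Procrustes measure $R_C$. It fits each embedded neighborhood to the original one by a similarity and averages the relative errors. They proved that if the manifold is a conformal image of a Euclidean domain, then the true coordinates score $O(r_{\max}^2)$, where $r_{\max}$ is the largest neighborhood radius.

Data that describe directions, or pairs of angles, lie on closed surfaces. Such a surface has conformal coordinates near every point, but no global ones. Every planar output must therefore fail somewhere, by tearing, folding, branching or blowing up. The measure $R_C$ still ranks these outputs, and it is natural to ask which failure it prefers and at what price.

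We show that on an orientable surface it prefers poles and branch points, and that the price is governed by an algebraic invariant, the gonality. For most surfaces we obtain the exact asymptotic value. It depends neither on the sampling density nor on the choice of metric within the conformal class, but it is not topological. In genus three, for example, the constant is $8/3$ for hyperelliptic surfaces and $11/3$ for all others. The results concern the finite-sample measure itself, and no regularity is assumed of the competing embeddings.

Section 2 gives the definitions. Section 3 states the results and relates them to earlier work. Examples appear in Section 4 and remaining questions in Section 5. The proofs are collected in the Appendix.

## 2 Problem setting and definitions

Let $\mathcal M\subset\mathbb R^q$ be a smooth, compact, connected surface without boundary. Let $x_1,x_2,\dots$ be drawn independently from a distribution $P$ with a continuous positive density $p$ on $\mathcal M$. The *neighborhood* $X_i$ is the $k\times q$ matrix of the $k$ points among $x_1,\dots,x_n$ nearest to $x_i$, and $\mathcal N_i$ is the set of their indices. We assume throughout that
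$$k/\log n\to\infty,\qquad k/n\to0 .$$

An *embedding* is any list $Y=(y_1,\dots,y_n)$ of points in $\mathbb R^2=\mathbb C$. Let $Y_i$ be the $k\times2$ matrix corresponding to $X_i$, and let $H$ be the centering matrix. The *conformal Procrustes measure* is
$$R_C(X,Y)=\frac1n\sum_{i=1}^n e_i,\qquad e_i=\inf_{A'A=I,\ c>0}\frac{\|H(X_i-cY_iA')\|_F^2}{\|HX_i\|_F^2}\in[0,1],$$
where $A$ is a $q\times2$ matrix. We write
$$R_n^*=\inf_Y R_C(X,Y),\qquad K_n=\frac{R_n^*}{(k/n)\log(n/k)} .$$

If $\mathcal M$ is oriented, isothermal coordinates make it a compact Riemann surface. Its *gonality* $\gamma$ is the least degree of a nonconstant meromorphic function $f:\mathcal M\to\hat{\mathbb C}$. Let $\nu_f(x)$ be the local degree of $f$ at $x$. We define the *excess ramification* by
$$\beta=\min_{\deg f=\gamma}\ \sum_{x\in\mathcal M}\max\{\nu_f(x)-2,\,0\}.$$
Thus $\beta=0$ means that some function of least degree has only simple ramification.

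## 3 Optimal embedding

We address two questions:

1. How small can $R_C$ be?
2. Which embeddings achieve this value?

**Theorem 1.** *Let $\mathcal M$ be orientable, of genus $g$. Almost surely,*
$$\gamma+\frac{g-1}3\ \le\ \liminf_{n\to\infty} K_n\ \le\ \limsup_{n\to\infty} K_n\ \le\ \gamma+\frac{g-1}3+\frac\beta6 .$$

See Appendix A.1–A.4 for the proof. The Riemann–Hurwitz formula gives $\beta\le2g-2+2\gamma$, so the two bounds differ by a factor of at most two.

**Corollary 1.** *If $\beta=0$, then almost surely*
$$R_n^*=\Big(\gamma+\frac{g-1}3+o(1)\Big)\frac kn\log\frac nk .$$

The constant can be read off from the embedding $y_j=f(x_j)$ with $f$ meromorphic. A point at which $df$ has order $m$ costs $\frac{m^2}6\frac kn\log\frac nk$. A simple pole of $f$ has $m=-2$, and a simple ramification point has $m=1$. With $\gamma$ of the former and $2g-2+2\gamma$ of the latter, $\sum m^2=6\gamma+2g-2$. The main content of Theorem 1 is that no other arrangement of the points does better.

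The next result answers the second question.

**Theorem 2.** *Let $\mathcal M$ be orientable with $\beta=0$. Almost surely the following holds. If $R_C(X,Y^{(n)})/R_n^*\to1$, then every subsequence has a further subsequence along which*
$$\frac1n\sum_{j=1}^n\min\big\{1,\ |\Psi_n(y_j^{(n)})-f(x_j)|\big\}\to0$$
*for some similarities $\Psi_n$ of the plane and some meromorphic function $f$ of degree $\gamma$.*

See Appendix A.5 for the proof. The condition $\beta=0$ in Corollary 1 is also necessary.

**Theorem 3.** *If $\mathcal M$ is orientable and $\beta>0$, then almost surely $\liminf K_n>\gamma+(g-1)/3$.*

See Appendix A.6 for the proof. Non-orientable surfaces are much more expensive.

**Proposition 1.** *If $\mathcal M$ is not orientable, there are constants $c,C>0$ such that, almost surely, $c\sqrt{k/n}\le R_n^*\le C\sqrt{k/n}$ for all large $n$.*

See Appendix A.7 for the proof.

We now compare these results with earlier work. Arias-Castro et al. (2020) prove perturbation bounds for Procrustes problems, and Kohli et al. (2023) study the stability of rigid patch alignment. We know of no earlier determination of even the order of $R_n^*$ on a closed surface.

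The closest results concern Ginzburg–Landau vortices (Bethuel et al., 1994). For tangent fields on a closed surface, Canevari and Segatti (2018) and Ignat and Jerrard (2021) obtain minimal energies with leading term $\pi|2-2g|\log(1/\varepsilon)$, where $\varepsilon$ is the core size. That coefficient is topological and vanishes for a torus. Here the field is, approximately, an exact holomorphic differential. This forbids vortices of order $-1$ and brings the conformal structure into the leading term.

Meromorphic functions of low degree are classical test maps in eigenvalue problems (Yang and Yau, 1980), and conformal invariants can be computed from meshes (Bobenko et al., 2011). The definition of $R_C$, in contrast, involves no sphere, mesh or prescribed singularity.

Our proofs use the ball construction of Sandier (1998) and Jerrard (1999). Using it to remove harmless defects is an idea from dislocation theory (see Ginster, 2019). Assembling local fits into a smooth object is in the spirit of Friesecke et al. (2002).

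## 4 Examples

Every compact Riemann surface is conformally equivalent to a surface in $\mathbb R^3$ (Garsia, 1961), so all the following cases occur.

| Surface | $g$ | $\gamma$ | $\lim K_n$ |
|---|---|---|---|
| Any sphere | 0 | 1 | $2/3$ |
| Any torus | 1 | 2 | $2$ |
| Any surface of genus two | 2 | 2 | $7/3$ |
| Hyperelliptic, genus three | 3 | 2 | $8/3$ |
| Non-hyperelliptic, genus three | 3 | 3 | $11/3$ |
| Generic conformal structure | $g$ | $\lfloor\frac{g+3}2\rfloor$ | $\lfloor\frac{g+3}2\rfloor+\frac{g-1}3$ |

In each row $\beta=0$. This is automatic when $\gamma\le2$. A non-hyperelliptic surface of genus three is a smooth plane quartic, and projection from a point of the quartic lying on no inflectional tangent has only simple ramification. The last row is classical (Arbarello et al., 2011, Chapter XXI).

By Theorem 2, optimal embeddings of a round sphere approach stereographic projections. Those of a torus approach elliptic functions of order two.

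For an example with $\beta>0$, take the curve $w^3=z^9-1$, of genus $7$. By the Castelnuovo–Severi inequality, a function of degree at most three that is not a function of $z$ would force $g\le4$. Hence $\gamma=3$ and $\beta=9$, so $5<\liminf K_n\le\limsup K_n\le13/2$.

## 5 Discussion

Goldberg and Ritov observed that a low Procrustes score need not imply a globally faithful embedding. Theorem 2 makes this exact for closed surfaces with $\beta=0$: the best-scoring outputs approach a covering of the plane with precisely $\gamma$ sheets. For a generic surface, that number grows linearly with the genus.

The results are asymptotic, and the leading term exceeds the scale $k/n$ only by a logarithm. We do not propose an algorithm for computing $R_n^*$.

Two questions remain open. When $\beta>0$, we bound $K_n$ but do not determine its limit. The upper bound already shows that it pays to give up exact conformality in order to split a multiple ramification point. When $\beta=0$, we do not identify which function of degree $\gamma$ the exact minimizers select.

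## A Proofs

### A.1 Notation and local fits

Put
$$r=\sqrt{k/n},\qquad L=\log(1/r),\qquad \mathcal E(U)=\frac1k\sum_{x_i\in U}e_i,\qquad \mathcal E=\mathcal E(\mathcal M).$$
Then $R_C=r^2\mathcal E$. With $N=6\gamma+2g-2$, Theorem 1 says that $3\inf_Y\mathcal E/L$ is asymptotically between $N$ and $N+\beta$.

We always take $n$ large. Balls are geodesic, $|dF|$ is the operator norm, and $\nabla^2$ is the covariant Hessian. Two small parameters $\delta,\varepsilon$ will be fixed. Constants $C$ do not depend on them or on $Y$. The symbols $O$ and $o$ refer to $n\to\infty$. We write $\langle\cdot\rangle$ for the average over the disc $|w|<1$, so that $\langle|w|^2\rangle=1/2$ and $\langle|w|^4\rangle=1/3$.

Choose $\eta=o(r)$ with $n\eta^2/\log n\to\infty$, and consider the Voronoi cells of a maximal $\eta$-separated subset of $\mathcal M$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely every cell contains $(1+o(1))nP(\text{cell})$ sample points, uniformly. Dividing each cell equally among its points gives a partition $V_1,\dots,V_n$ of $\mathcal M$ with
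$$V_j\subset B(x_j,2\eta),\qquad nP(V_j)\to1\ \text{ uniformly in } j. \tag{1}$$
Everything below is deterministic given (1).

Let $r_i=r/\sqrt{\pi p(x_i)}$. By (1), $X_i$ contains all sample points within $(1-o(1))r_i$ of $x_i$ and none beyond $(1+o(1))r_i$. After rescaling, its empirical distribution tends to the uniform distribution on the unit disc, uniformly in $i$.

Let $z_j\in\mathbb C$, $j\in\mathcal N_i$, be either the projections of the neighbors to the tangent plane at $x_i$ or their values in a fixed isothermal coordinate. This configuration $Z$ has a similar copy within $O(r^2)$ of $X_i$. The number $\sqrt{e_i}$ is the distance from $HX_i/\|HX_i\|_F$ to the cone $\{cHY_iA'\}$, so replacing $X_i$ by $Z$ changes it by $O(r)$. For $Z$, the squared distance is
$$1-\frac{\|Z'HY_i\|_*^2}{\|HZ\|_F^2\,\|HY_i\|_F^2},$$
where $\|\cdot\|_*$ is the sum of the singular values. This is symmetric in $Z$ and $Y_i$. Therefore
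$$|\sqrt{e_i}-\hat s_i|\le Cr,\qquad \hat s_i^2=\min_\ell\frac{\sum_{j\in\mathcal N_i}|y_j-\ell(z_j)|^2}{\|HY_i\|_F^2}, \tag{2}$$
where $\ell(z)=b+az$ or $b+a\bar z$. We set $\hat s_i=1$ if $HY_i=0$.

Using the tangent projection, let $\ell_i$ be a best fit, regarded as a function on $\mathcal M$. Put $\lambda_i=|a|$ and $s_i=\hat s_i+r$. If $s_i\le\delta$, then $\lambda_i>0$, and orthogonality of the least-squares residual gives
$$\Big(\frac1k\sum_{j\in\mathcal N_i}|y_j-\ell_i(x_j)|^2\Big)^{1/2}\le(1+C\delta)\frac{\lambda_ir_is_i}{\sqrt2}. \tag{3}$$
By (2), for every $U\subset\mathcal M$,
$$\Big(\frac1k\sum_{x_i\in U}s_i^2\Big)^{1/2}\le\mathcal E(U)^{1/2}+C\Big(\frac{\#\{i:x_i\in U\}}n\Big)^{1/2}. \tag{4}$$

### A.2 The upper bound in Theorem 1

Let $f$ attain the minimum that defines $\beta$. After composing with a Möbius map, we may assume its poles are simple. At each point of local degree $\nu\ge3$, choose a coordinate in which $f=\text{const}+z^\nu$, and add $rz\chi(z)$, where $\chi$ is a fixed cutoff equal to one near $0$. Call the result $f_n$, and put $y_j=f_n(x_j)$, with any value at a pole.

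Let $\mathcal D$ be a union of fixed small coordinate discs about the poles and ramification points of $f$, with $f_n$ meromorphic near their closures. Outside $\mathcal D$, the differential $df_n$ is within $O(r)$ of a uniformly nondegenerate similarity, and the second derivatives are bounded. There $e_i=O(r^2)$, which contributes $O(1)$ to $\mathcal E$.

In $\mathcal D$, let $\Delta$ be the distance to the nearest zero or pole of $f_n'$, and fix a large $T$. Points with $\Delta\le Tr$ contribute $O(T^2)$, because $e_i\le1$. At any other $x_i\in\mathcal D$ we have $|f_n''/f_n'|\le C/\Delta$, and $|f_n'''|\le C|f_n'(x_i)|/\Delta^2$ on the neighborhood. Let $h_i$ be the radius $r_i$ measured in the coordinate. Taking the first-order Taylor polynomial as $\ell$ in (2) gives
$$e_i\le\frac{h_i^2}{6}\Big|\frac{f_n''}{f_n'}\Big|^2+\Big(\frac CT+o(1)\Big)\frac{r^2}{\Delta^2}+\frac{Cr^2}\Delta ,$$
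since $\langle|w^2/2|^2\rangle/\langle|w|^2\rangle=1/6$. The cell $V_i$ has coordinate area $(1+o(1))\pi h_i^2/k$. Summation yields
$$\mathcal E\le\frac1{6\pi}\int_{\mathcal D\cap\{\Delta>r\}}\Big|\frac{f_n''}{f_n'}\Big|^2+\Big(\frac CT+o(1)\Big)L .$$

Up to $O(1)$, a pole contributes $4\cdot2\pi L$ to the integral, and a simple ramification point contributes $2\pi L$. At a point with $m=\nu-1\ge2$, the derivative $f_n'=\nu z^m+r$ has $m$ simple zeros at mutual distances of order $r^{1/m}$. The contribution is
$$2\pi L\Big(m^2\cdot\frac1m+m\Big(1-\frac1m\Big)\Big)=2\pi L\big((\nu-1)+(\nu-2)\big).$$
Since $\sum(\nu-1)=2g-2+2\gamma$, the integral is $2\pi(N+\beta)L+O(1)$. Letting $T\to\infty$ proves the upper bound. ∎

### A.3 From an embedding to an almost conformal map

Let $Y$ be arbitrary. Fix $c,\Lambda$ with $\Lambda\ge1$ and $20cr\le r_i\le\Lambda r/20$ for all $i$. Take a maximal $cr$-separated net in $\mathcal M$. For each net point $v$, let $i(v)$ minimize $s_i$ over $x_i\in B(v,cr)$. These balls have bounded overlap and each contains at least $k/C$ sample points, so (4) gives
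$$\sum_v s_{i(v)}^2\le C(\mathcal E+1).$$
Define $\sigma(x)=\max\{s_{i(v)}:d(x,v)\le\Lambda r\}$. Then $\sigma\ge r$ and $\int\sigma^2\le Cr^2(\mathcal E+1)$. The set $\{\sigma>\delta\}$ is a union of at most $C(\mathcal E+1)/\delta^2$ closed balls of radius $\Lambda r$.

Let $\psi_v$ be a partition of unity subordinate to the balls $B(v,2cr)$, with $|\nabla^l\psi_v|\le Cr^{-l}$ for $l\le2$. Set
$$F=\sum_v\psi_v\ell_{i(v)},\qquad \zeta=y_j-F(x_j)\ \text{ on }V_j .$$

**Lemma 1.** *Let $\delta$ be small and $\sigma(x)\le\delta$. On $B(x,\Lambda r/2)$:*

1. *$F$ is an immersion, the ratio of its singular values is at most $1+C\sigma(x)$, and $|\nabla^2F|\le C|dF|\,\sigma(x)/r$.*
2. *If $x\in V_i$ and $s_i\le\delta$, then $|dF-d\ell_i|\le C\lambda_i(s_i+\sigma(x))$.*

*Moreover, $\int_{\{\sigma\le\delta\}}|\zeta|^2/|dF|^2\le Cr^4(\mathcal E+1)$.*

*Proof.* Suppose that $s_i,s_{i'}\le\delta$ and $d(x_i,x_{i'})\le10cr$. Both neighborhoods contain the sample points of $B(x_i,cr)$. By (3), the root mean square of $\ell_i-\ell_{i'}$ over these points is at most $Cr(\lambda_is_i+\lambda_{i'}s_{i'})$. In normal coordinates their covariance matrix is comparable to $r^2I$, and the second derivatives of $\ell_i-\ell_{i'}$ are at most $C(\lambda_i+\lambda_{i'})$. Since $s_i,s_{i'}\ge r$, it follows that
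$$r^{-1}|\ell_i-\ell_{i'}|+|d\ell_i-d\ell_{i'}|\le C(\lambda_is_i+\lambda_{i'}s_{i'})\quad\text{on }B(x_i,3\Lambda r). \tag{5}$$
In particular $|\lambda_{i'}/\lambda_i-1|\le C\delta$.

Let $v_0$ be a net point within $cr$ of $x$, and let $\ell,\lambda$ belong to $i(v_0)$. Each $v$ whose function $\psi_v$ is nonzero somewhere on $B(x,\Lambda r/2)$ is joined to $v_0$ by a chain of boundedly many net points in $B(x,\Lambda r)$, with steps at most $3cr$. Apply (5) along these chains, and differentiate $F-\ell=\sum\psi_v(\ell_{i(v)}-\ell)$. This gives
$$r^{-1}|F-\ell|+|dF-d\ell|+r|\nabla^2F|\le C\lambda\sigma(x)\quad\text{on }B(x,\Lambda r/2).$$
Part 1 follows, and one more use of (5) gives part 2.

Together with (3), the last bound also gives $\int_{B(v_0,cr)}|\zeta|^2\le Cr^4\lambda^2\sigma(x)^2$. Bound $\sigma(x)^2$ by the sum of $s_{i(v)}^2$ over $d(v,v_0)\le2\Lambda r$, and sum over the balls $B(v_0,cr)$ that meet $\{\sigma\le\delta\}$. ∎

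From here through Appendix A.6, $\mathcal M$ is oriented and we consider a sequence of embeddings with $\mathcal E=O(L)$. The number of bad balls may be of order $L$. The next lemma reduces it to a bounded number. We write $\mu=F_{\bar z}/F_z$ for the Beltrami coefficient.

**Lemma 2.** *There is a set $S\supset\{\sigma>\delta\}$ that is a union of disjoint closed balls, each of radius at least $r$, with total radius at most $r^{1-\varepsilon}$, and that has the following property. A bounded number of these balls can be designated as holes so that, on the complement $\Omega$ of the holes, after modifying $F$ inside $S$ and possibly conjugating $Y$:*

1. *$F\in C^1\cap H^2_{\rm loc}$ is an orientation-preserving immersion with $|\mu|\le C\delta$.*
2. *There is a function $\kappa\ge1$ with $\int_\Omega\kappa^2=O(L)$ and $|\nabla^2F|\le C\kappa|dF|$.*
3. *Outside $S$ we have $\sigma\le r\kappa$, $|\mu|\le Cr\kappa$ and $|\zeta|\le r^2\kappa|dF|$.*

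*Proof.* On $\{\sigma\le\delta\}$ put $\kappa=\sigma/r+|\zeta|/(r^2|dF|)$. By Lemma 1, $\int\kappa^2=O(L)$.

Start with the bad balls, whose total radius is $O(rL)$. Whenever two balls meet, replace them by one ball that contains both and has radius at most the sum of their radii. Between mergers, let each radius grow by $\dot\rho=\rho$. Up to time $\varepsilon L/2$, the total radius stays below $r^{1-\varepsilon}$.

Put $\tau_B^2=\rho_B\int_{\partial B}\kappa^2$. By the coarea formula, the time integral of $\sum_B\tau_B^2$ is $O(L)$. So at some positive time without a merger, $\sum_B\tau_B^2=O(1)$. Let $S$ be the union of the balls at that time, and let the holes be those with $\tau_B>\delta$.

Consider another ball $B$, of radius $\rho$, in normal coordinates at its center. Let $A$ be the first-order Taylor polynomial of $F$ at a point of $\partial B$. Since $\int_{\partial B}\kappa\le C\tau_B$, Gronwall's inequality gives $|DF-DA|\le C\tau_B|DA|$ on $\partial B$. Thus the trace and normal derivative of
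$$\frac{(F-A)(\rho\,\cdot)}{\rho|DA|}$$
on the unit circle have norms at most $C\tau_B$ in $H^2$ and $H^1$, respectively. By the inverse trace theorem (Lions and Magenes, 1972), they are the boundary data of a function on the disc whose $H^{5/2}$ norm is at most $C\tau_B$. This norm controls the $C^1$ and $H^2$ norms.

Use this function to redefine $F$ in $B$, and set $\kappa=1+|\nabla^2F|/|dF|$ there. Then $|DF-DA|\le C\delta|DA|$ in $B$, and $\int_B\kappa^2\le C(\tau_B^2+\rho^2)$. Finally, $\Omega$ is connected, so the immersion $F$ has constant orientation. ∎

We next find the exact cost of $F$ on a small annulus. Let $a_n\to a$ in $\mathcal M$, and let $z$ be a holomorphic coordinate near $a$. Let $\rho_n\to0$ with $r^{1-\varepsilon}/\rho_n\to0$, and put $u=(z-z(a_n))/\rho_n$.

**Lemma 3.** *Let $U$ be a fixed bounded open annulus in the $u$-plane. Suppose that the corresponding sets $U_n\subset\mathcal M$ lie in $\Omega$ and satisfy $\int_{U_n}\kappa^2=O(1)$. Along a subsequence:*

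1. *$\mu\rightharpoonup0$ in $H^1(U)$. In $L^2(U)$, we have $F_{u\bar u}/F_u\rightharpoonup0$ and $F_{uu}/F_u\rightharpoonup\phi$, where $\phi$ is holomorphic.*
2. $\displaystyle\liminf\mathcal E(U_n)\ge\frac{1-C\delta}{6\pi}\int_U|\phi|^2 .$

*Proof.* The function $\rho_n\kappa$ is bounded in $L^2(U)$ and controls $|D_u^2F|/|F_u|$. So $\mu$ is bounded in $H^1(U)$. The $\Lambda r$-neighborhood of $S$ has $u$-area $O(r^{2-2\varepsilon}/\rho_n^2)=o(1)$, and $r\kappa\to0$ in $L^2(U)$. Hence $\mu\to0$ in $L^2(U)$, and
$$F_{u\bar u}/F_u=\mu_u+\mu F_{uu}/F_u\rightharpoonup0 .$$
The identity $\partial_{\bar u}(F_{uu}/F_u)=\partial_u(F_{u\bar u}/F_u)$ shows that every weak limit $\phi$ is holomorphic. This proves part 1.

For part 2 we may assume that $\mathcal E(U_n)$ is bounded. Fix an open set $U'$ with closure in $U$. By (1) and the continuity of $p$, there is $h\asymp r/\rho_n$ with the following properties whenever $u\in U'\cap V_i$:

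- The length $h$ corresponds to $(1+o(1))r_i$ on $\mathcal M$.
- The disc of radius $h$ about $u$ meets only cells $V_j$ with $j\in\mathcal N_i$.
- Each of these cells has $u$-area $(1+o(1))\pi h^2/k$.

Below, $i$ always denotes the index with $u\in V_i$. By (4),
$$\int_{U'}s_i^2\le\pi h^2\big(\mathcal E(U_n)+o(1)\big). \tag{6}$$
Let $G_n$ be the set of $u\in U'$ that satisfy $s_i\le\delta$ and lie farther than $\Lambda r$ from $S$ on $\mathcal M$. The area of $U'\setminus G_n$ tends to zero. For $|w|<1$ define
$$\Xi_n(u,w)=1_{G_n}(u)\frac{(F-\ell_i+\zeta)(u+hw)}{h^2F_u(u)},\qquad Q_n(u)=\langle\Xi_n(u,w)\,\bar w^2\rangle .$$

Let $u\in G_n$ and $u+hw\in V_j$. By Lemma 1, the numerator differs from $y_j-\ell_i(x_j)$ by at most $C\eta\lambda_i(s_i+\sigma(u))$, and $\lambda_ir_i\le(1+C\delta)h|F_u(u)|$. So (3) gives
$$\langle|\Xi_n|^2\rangle^{1/2}\le(1+C\delta)\frac{s_i}{\sqrt2\,h}+o(1)\,\rho_n\kappa(u).$$
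Since $|Q_n|^2\le\frac13\langle|\Xi_n|^2\rangle$, (6) yields
$$\int_{U'}|Q_n|^2\le(1+C\delta)\frac\pi6\,\mathcal E(U_n)+o(1). \tag{7}$$

We claim that $Q_n\rightharpoonup\phi/6$. Real-affine functions of $w$ are orthogonal to $w^2$. Hence $\ell_i$ contributes $O(\rho_n)$ to $Q_n$, and $F(u+hw)$ may be replaced by its Taylor remainder
$$h^2\int_0^1(1-t)\big(w^2F_{uu}+2|w|^2F_{u\bar u}+\bar w^2F_{\bar u\bar u}\big)(u+thw)\,dt .$$
The functions $D_u^2F/F_u$ and $1_{U\setminus S}\,\zeta/(h^2F_u)$ are bounded by $C\rho_n\kappa$, so we may assume that they converge weakly in $L^2(U)$. Their limits on $U'$ are unchanged by translation by $thw$. They are also unchanged by multiplication by $1_{G_n}(u)F_u(u+thw)/F_u(u)$, which is bounded and tends to one in measure by Lemma 1.

Pair with a test function of $u$, and use dominated convergence in $(t,w)$. Since $\langle\bar w^2\rangle=\langle|w|^2\bar w^2\rangle=\langle\bar w^4\rangle=0$, the only surviving term is $\frac12\phi\langle|w|^4\rangle=\phi/6$. This proves the claim. Part 2 follows from (7) by weak lower semicontinuity, letting $U'$ exhaust $U$. ∎

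### A.4 The lower bound in Theorem 1

Call the centers of the holes *marked points*. The arguments below remain valid if one more point is marked. Pass to a subsequence along which the number of marked points is constant, each converges, and for each pair $a_n,a_n'$ the exponent
$$\lim\frac{\log d(a_n,a_n')}{\log r}\in[0,\infty]$$
exists. Call an interval $I=[t_1,t_2]\subset(0,1-\varepsilon)$ *admissible* if $t_1<t_2$ and it contains none of these finitely many exponents.

Given such an $I$, put two marked points in the same *cluster* if their exponent exceeds $t_2$. This is an equivalence relation. For each cluster choose a representative $a_n$ and form the annulus
$$\mathcal A=\{r^{t_2}<|z-z(a_n)|<r^{t_1}\}.$$
These annuli lie in $\Omega$, their outer discs are disjoint, and their inner discs cover the holes. Annuli that belong to disjoint admissible intervals are disjoint.

Let $m$ be the winding number of $F_z$ around $\mathcal A$. The Cauchy–Schwarz inequality on circles gives $m^2|I|L\le C\int_{\mathcal A}\kappa^2$. So $m$ is bounded, and we may assume that it is constant.

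**Lemma 4.** $\liminf\mathcal E(\mathcal A)/L\ge(1-C\delta)\,m^2|I|/3$.

*Proof.* The annulus $\mathcal A$ contains $\lfloor|I|L\rfloor$ disjoint concentric annuli with radius ratio $e$. Fix $\tau>0$, and let $U_n$ be the one that minimizes $\mathcal E(U_n)+\tau\int_{U_n}\kappa^2$. This minimum is $O(1)$, so Lemma 3 applies along any subsequence, with $U=\{1<|u|<e\}$. Averaging the winding number over circles gives
$$2\pi m=\int_U\frac{uF_{uu}-\bar uF_{u\bar u}}{|u|^2F_u}\longrightarrow\int_U\frac{\phi}{\bar u}. \tag{8}$$
Since $\int_U|u|^{-2}=2\pi$, we obtain $\int_U|\phi|^2\ge2\pi m^2$. The minimum is therefore at least $(1-C\delta)m^2/3-o(1)$. Sum over the annuli, use $\int_\Omega\kappa^2=O(L)$, and let $\tau\to0$. ∎

**Lemma 5.** *We have $m\ne-1$. Along a subsequence, there are circles $\Gamma=\{|z-z(a_n)|=\rho_n\}\subset\mathcal A$ and constants $b_n$ and $c_n\ne0$ such that, at $u=e^{\mathrm i\theta}$,*
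$$F=b_n+c_n\big(u^{m+1}+\omega_n(\theta)\big),\qquad\|\omega_n\|_{C^1}\to0 .$$
*Moreover $\mu\to0$ uniformly on $\Gamma$.*

*Proof.* Push the measure with density $\kappa^2$ on $\mathcal A$ forward by $\log|z-z(a_n)|$. The result has mass $O(L)$ on an interval of length $|I|L$. By the weak-type maximal inequality, its maximal function is $O(1)$ at some point $\log\rho_n$ in the middle third of this interval.

Apply Lemma 3 on the annuli $e^{-T}<|u|<e^T$ and diagonalize. We obtain $\phi$ holomorphic on $\mathbb C\setminus\{0\}$, whose squared $L^2$ norm on these annuli grows at most linearly in $T$. Its Laurent series therefore reduces to a multiple of $1/u$, and (8) gives $\phi=m/u$.

On $1<|u|<e$, the function $\log(F_u/u^m)$ is single-valued. After subtracting its mean, it tends to zero weakly in $H^1$ and strongly in $L^2$, and so does $\mu$. By Fubini's theorem, we can choose for each $n$ a circle on which both functions are bounded in $H^1$ and tend to zero in $L^2$. They then tend to zero uniformly on it. Adjust $\rho_n$ so that this circle is $|u|=1$. There
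$$\partial_\theta F=\mathrm i\,(uF_u-\bar uF_{\bar u})=\mathrm i\,c_n'u^{m+1}(1+o(1)),\qquad c_n'\ne0 .$$
The left side has integral zero, which excludes $m=-1$. Integration in $\theta$ completes the proof. ∎

Inside each circle $\Gamma$ belonging to $I$, replace $F$ by
$$b_n+c_n\big(u^{m+1}+\chi(|u|)\,\omega_n(\theta)\big),$$
where $\chi$ is smooth, vanishes on $[0,\frac12]$ and equals one near $1$. This defines a quasiregular map $\tilde F_n:\mathcal M\to\hat{\mathbb C}$. By Lemma 2, its Beltrami coefficient satisfies
$$\|\tilde\mu_n\|_\infty\le C\delta,\qquad\|\tilde\mu_n\|_{L^2}=O(r^{t_1}). \tag{9}$$

We use the following standard facts (Astala et al., 2009). A nonconstant quasiregular map is locally a holomorphic function composed with a homeomorphism. So the maximum principle, the argument principle and the Riemann–Hurwitz formula apply. A family with $|\mu|\le\frac12$ that omits three fixed values is normal, and its limits are quasiregular or constant. A locally bounded family with $|\mu|\le\frac12$ is bounded in $W^{1,2}_{\rm loc}$, and in $W^{1,4}_{\rm loc}$ if $|\mu|$ is below a small absolute constant.

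The map $\tilde F_n$ is a finite local homeomorphism away from the cluster representatives. This includes the points of $\Gamma$, near which its derivative on both sides is close to a single similarity. At a representative it has local degree $\nu=|m+1|$, and it has a pole exactly when $m\le-2$. Hence $\deg\tilde F_n=\sum_{m\le-2}\nu$, and the Riemann–Hurwitz formula becomes $\sum m=2g-2$.

For every integer $m\ne-1$,
$$m^2=m+6\nu\,1_{\{m\le-2\}}+(\nu-1)(\nu-2).$$
Summing over the clusters gives the key identity
$$W(I):=\sum m^2=6\deg\tilde F_n+2g-2+\sum(\nu-1)(\nu-2). \tag{10}$$

**Lemma 6.** *We have $\deg\tilde F_n\ge\gamma$. If equality holds, then after composition with complex affine maps, a subsequence of $\tilde F_n$ converges uniformly in the spherical metric to a meromorphic function of degree $\gamma$.*

*Proof.* The degree is a constant $D$. We may assume that the poles converge to a finite set $\Pi$. Choose a closed disc disjoint from $\Pi$, and normalize $\tilde F_n$ to vanish at its center and have maximum modulus one on it.

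Along a subsequence, the preimages of $0$, $1$ and $\infty$ accumulate on a finite set, and $\tilde F_n$ converges locally uniformly off that set to a map $f$. This limit is bounded on the disc, and hence is finite by the argument principle. By the maximum principle the sequence is locally bounded on all of $\mathcal M\setminus\Pi$, and so converges there. The normalization shows that $f$ is not constant.

By (9), $\bar\partial\tilde F_n=\tilde\mu_n\,\partial\tilde F_n\to0$ in $L^1_{\rm loc}(\mathcal M\setminus\Pi)$, so $f$ is holomorphic there. By the argument principle it takes each value at most $D$ times. By Picard's theorem it extends to a meromorphic function of degree at most $D$. Thus $D\ge\gamma$.

If $D=\gamma$, then $\deg f=D$. Choose three finite values outside $f(\Pi)$. All their preimages under $\tilde F_n$ are close to their preimages under $f$, so they stay away from $\Pi$. The sequence is therefore normal near $\Pi$ as well. ∎

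By (10) and Lemma 6, $W(I)\ge N$. For any finite family of disjoint admissible intervals, Lemma 4 gives, along a subsequence,
$$\liminf\frac{3\mathcal E}L\ge(1-C\delta)\sum_I|I|\,W(I). \tag{11}$$
Start with embeddings along which $\mathcal E/L$ converges to $\liminf_n\inf_Y\mathcal E/L$. This limit is finite by Appendix A.2. Choose intervals whose total length is arbitrarily close to $1-\varepsilon$, and then let $\varepsilon,\delta\to0$. Theorem 1 follows. ∎

### A.5 Proof of Theorem 2

Consider any sequence of embeddings with $3\mathcal E/L\to N$. If $\varepsilon$ and $\delta$ are small, then along a subsequence some admissible $I\subset(\frac12,1-\varepsilon)$ has $\deg\tilde F_n=\gamma$. Otherwise (10) and (11) would give
$$N\ge(1-C\delta)\big((1-\varepsilon)N+6(\tfrac12-\varepsilon)\big),$$
which is false. By Lemma 6, after applying similarities to $Y$, $F$ and $\tilde F_n$, we have $\tilde F_n\to f$ uniformly, with $\deg f=\gamma$.

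Away from the poles of $f$, the differentials $d\tilde F_n$ are locally bounded in $L^2$. Also $r^2\kappa\to0$ in $L^2$. The map $F$ was modified only on a set whose $r$-neighborhood has area $o(1)$. So part 3 of Lemma 2 shows that $\zeta\to0$ in measure. For all but $o(n)$ indices $j$, we have $y_j=\tilde F_n(x_j)+\zeta|_{V_j}$. The theorem follows from (1). ∎

### A.6 Proof of Theorem 3

We first approximate an almost conformal map by an exactly meromorphic one, at a polynomial rate.

**Lemma 7.** *There is $\alpha\in(0,\frac12)$, depending only on $\mathcal M$, with the following property. Let $\Phi_n:\mathcal M\to\hat{\mathbb C}$ be quasiregular maps with $\|\mu_n\|_\infty$ sufficiently small and $\|\mu_n\|_{L^2}=O(r^{1/2})$. Suppose that they converge uniformly to a meromorphic function $f$ of degree $\gamma$ with simple poles. Then there are meromorphic functions $f_n\to f$ of degree $\gamma$ such that $\Phi_n-f_n=O(r^\alpha)$ on compact sets that avoid the poles of $f$.*

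*Proof.* We have $\|\mu_n\|_{L^{12}}=O(r^{1/12})$. By the $W^{1,4}$ bound, $\bar\partial\Phi_n$ is $O(r^{1/12})$ in $L^3$ away from the poles of $f$, and so is $\bar\partial(1/\Phi_n)$ near them.

On a small fixed disc about each pole, subtract from $1/\Phi_n$ the Cauchy transform of $\bar\partial(1/\Phi_n)$. The result is holomorphic and is within $O(r^{1/12})$ of $1/\Phi_n$, both in $W^{1,3}$ and uniformly. It has exactly one zero, which is simple. Join its reciprocal to $\Phi_n$ by a fixed cutoff. We obtain $\hat\Phi_n$, meromorphic near its $\gamma$ simple poles, with $\bar\partial\hat\Phi_n=O(r^{1/12})$ in $L^3$ elsewhere. Away from the poles of $f$, we have $\hat\Phi_n-\Phi_n=O(r^{1/12})$.

Identify a principal part $c/(z-z_0)$ with the tangent vector $c\,\partial_z$ at $z_0$. The principal parts of $\hat\Phi_n$ then form a point $\xi_n\in(T\mathcal M)^\gamma$, which converges to the corresponding point for $f$. For a basis $\varphi_1,\dots,\varphi_g$ of holomorphic one-forms, define the holomorphic map
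$$J(\xi)=\Big(\sum_{l=1}^\gamma\varphi_j(\xi^l)\Big)_{j=1}^g .$$
Stokes' theorem applied to $\hat\Phi_n\varphi_j$ gives $J(\xi_n)=O(r^{1/12})$.

The Łojasiewicz inequality (Bierstone and Milman, 1988) states that, on a compact set, $\operatorname{dist}(\xi,J^{-1}(0))$ is at most a constant times $|J(\xi)|^{\alpha_0}$, for some $\alpha_0\in(0,1]$. Since $J$ is homogeneous under simultaneous scaling of the vectors, one exponent works for all compact sets. Put $\alpha=\alpha_0/12$. There is then a zero $\xi_n'$ of $J$ within $O(r^\alpha)$ of $\xi_n$.

The condition $J=0$ is the residue criterion for solvability of the Mittag-Leffler problem (Forster, 1981, §18). So $\xi_n'$ gives the principal parts of a meromorphic function $f_n$, which has degree $\gamma$.

Subtract from $\hat\Phi_n-f_n$ the differences of the principal parts, multiplied by fixed cutoffs. The remainder has no poles, and its $\bar\partial$-derivative is $O(r^\alpha)$ in $L^3(\mathcal M)$. By the elliptic estimate for $\bar\partial$ and Sobolev embedding, it is uniformly within $O(r^\alpha)$ of a constant. Add this constant to $f_n$. The stated estimate follows, and $f_n\to f$ near the poles as well because the degrees agree. ∎

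Suppose now that $\beta>0$ and that $3\mathcal E/L\to N$ along some sequence of embeddings. Take $\varepsilon,\delta$ small, and construct $\tilde F_n\to f$ as in Appendix A.5. Choose a Möbius map $\Psi$ such that $\Psi\circ f$ has simple poles. By (9), Lemma 7 applies to $\Phi_n=\Psi\circ\tilde F_n$.

Since $\beta>0$, each $f_n$ has a point $a_n$ of local degree at least three. We may assume that $a_n\to a$. At $a$, the function $\Psi\circ f$ has local degree $\nu_0\in[3,\gamma]$, so $a$ is not one of its poles.

Add $a_n$ to the marked points. Let $I'\subset(0,\alpha/\gamma)$ be admissible, and take $a_n$ as the representative of its cluster. Let $m$, $\Gamma$ and $\rho_n$ be as in Lemma 5 for this cluster. We show that $|m+1|\ge3$.

Near $a$, Hurwitz's theorem gives
$$f_n(z)-f_n(a_n)=E_n(z)\prod_{l=1}^{\nu_0}(z-z_{l,n}),$$
where $E_n$ converges to a nonvanishing holomorphic function and three of the roots equal $z(a_n)$. Put
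$$M_n=\prod_l\max\{\rho_n,\ |z_{l,n}-z(a_n)|\}.$$
Then $M_n\ge\rho_n^\gamma$, so $r^\alpha/M_n\to0$. Along a subsequence, $(\Phi_n-f_n(a_n))/M_n$ therefore converges uniformly on $|u|=1$ to a nonzero polynomial divisible by $u^3$. This polynomial takes every sufficiently small value at least three times in the unit disc. Choosing such a value off the image of the unit circle, we see that $\Phi_n(\Gamma)$ winds at least three times about some point.

On the other hand, $\Phi_n=\Psi\circ F$ on $\Gamma$, because $\tilde F_n$ differs from $F$ only within $O(r^{1/2})$ of the marked points. By Lemma 5, the argument of $F-b_n$ is strictly monotone along $\Gamma$ and makes $m+1$ turns. Counting crossings of a ray directed away from $b_n$ shows that the winding number of $F(\Gamma)$ about any point off the curve lies between $0$ and $m+1$. A winding number of the Möbius image $\Psi(F(\Gamma))$ is a difference of two such numbers. Hence $|m+1|\ge3$.

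By (10), $W(I')\ge N+2$. Now (11) gives
$$N\ge(1-C\delta)\big((1-\varepsilon)N+2\alpha/\gamma\big).$$
This is false for small $\varepsilon,\delta$, since $\alpha$ depends only on $\mathcal M$. ∎

### A.7 Proof of Proposition 1

Triangulate $\mathcal M$ so that each closed triangle lies in an isothermal chart, and embed the points of each triangle by its chart. Only a fraction $O(r)$ of the neighborhoods meet an edge, and by (2) the others have $e_i=O(r^2)$. Hence $R_n^*\le Cr$.

For the lower bound, note that Lemma 1 does not use orientability. Fix $\delta$, and suppose that $\mathcal E+1\le c'/r$ for a small constant $c'$. The balls that form $\{\sigma>\delta\}$ then have total radius below the injectivity radius. Merge them into disjoint closed discs. The complement of these discs is immersed in the plane by $F$, so it is orientable. Then $\mathcal M$ is orientable too, a contradiction. Thus $R_C=r^2\mathcal E\ge c'r-r^2$ for every $Y$. ∎
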